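# Adversarial Robust Generalization of Graph Neural Networks: A Short Proof by Clipped Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Li, Wang, Wu and Chen (2025, Theorem 4.8) bound the adversarial generalization gap of a transductive graph neural network (GNN) by an entropy integral. Their argument passes through two covering lemmas, a transductive Rademacher risk bound and Dudley's inequality. We give a short argument whose only external input is Hoeffding's lemma. As quantified in its statement, the theorem concerns one fixed model. After correcting two slips in that statement, we prove it without its entropy term. If it is instead read uniformly over the model class, the printed inequality is false, even for two-layer graph convolutional networks. We identify two changes, neither sufficient alone, and prove the corrected uniform bound with the announced rate and the original confidence term. The main step clips the links of a chain so that their lengths telescope, after which one union bound finishes the proof.

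## 1. Introduction

In transductive node classification, a learner sees a whole graph together with the labels of $m$ random nodes, and is tested on the other $u$ nodes. Adversarial training minimizes the worst loss under small changes of the node features. Cao et al. (2025) study how far this loss can differ between the two sets of nodes. Their main theorem gives a covering number bound, with announced rate $\mathcal O(\max\{m^{-1/2},u^{-1/2}\})$.

Most of the probabilistic work in their proof lies in a theorem of El-Yaniv and Pechyony (2009). That theorem uses a ghost permutation, a concentration inequality for nonlinear functions of a partition, and a comparison with independent three-valued signs. Dudley's inequality is then applied to the resulting Rademacher average.

Known tools allow a shorter route: concentrate the supremum of the gap around its mean, and bound the mean by chaining. We dispense with both the concentration of the supremum and the estimate of its mean. Ordinary chaining with a union bound also avoids them, but it loses the stated confidence term, because its links have lengths $\epsilon_{k-1}+\epsilon_k$. In the supremum norm the links can be clipped to lengths $\epsilon_{k-1}-\epsilon_k$, and this loss disappears.

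*Table 1.* Ingredients of routes to a uniform bound.

| Route | Symmetrization | Concentration of a supremum | Bound on an expected supremum | Confidence term |
|---|---|---|---|---|
| Cao et al. (2025) | Yes | Yes | Yes | As stated |
| Concentration and Dudley's inequality | No | Yes | Yes | As stated |
| Dyadic chaining with a union bound | No | No | No | Tripled |
| This paper | No | No | No | As stated |

Our contributions are the following.

- We prove the theorem with its printed quantifiers and show that its entropy term can be deleted (Theorem 4.8(a)). A misprinted constant must be corrected and the bound $q$ must apply to the loss. Without either correction the statement is false.
- We prove a two-sided bound that holds for all models at once, and hence for trained models (Theorem 4.8(b)). The same proof gives a uniform bound with the original entropy when all nodes are evaluated under one common perturbation (Theorem 4.8(c)).
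- We show that the printed formula cannot hold uniformly (Proposition 4.10). Our uniform bound is therefore a corrected statement, and we do not claim the printed formula in that sense.

## 2. Related Work

**Adversarial generalization analysis.** Replacing the perturbation set by a net is due to Mustafa, Lei and Kloft (2022). Cao et al. use this idea, and so do we. Xiao et al. (2022) cover the weight space, which is the method behind Proposition 4.12. Xiao et al. (2024) introduce covers that serve all perturbed inputs, and point out that these differ from covers at a fixed input. Proposition 4.10 shows that a distinction of this kind decides whether the present bound is true. PAC-Bayesian bounds for robust GNNs are given by Sun and Lin (2024) and Liang et al. (2026). We know of no other proof or correction of the theorem considered here.

**Transductive concentration.** Lemma 4.5 is known. Its martingale is that of Serfling (1974); see also Bardenet and Maillard (2015). With the constant $Q_2$, it is the linear case of Lemma 2 of El-Yaniv and Pechyony (2009). We include its proof. Tolstikhin, Zhivotovskiy and Blanchard (2015) develop a different symmetrization, Han (2024) treats maximal inequalities and chaining without replacement, and Yang (2026) obtains localized bounds from a modified log-Sobolev inequality.

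**Chaining.** The multiscale method goes back to Kolmogorov and Dudley (1967). The closest work to our main step is that of Alon, Hanneke, Moran and Waknine (2026). They align Euclidean covers so that successive approximations become closer, and thereby obtain a chaining bound at the optimal scale. Clipping is an alignment of this kind in the supremum norm, where it is an explicit form of the classical hyperconvexity of $\ell_\infty$ (Aronszajn and Panitchpakdi, 1956). We use it to keep the confidence term without concentrating a supremum.

## 3. Preliminary

Fix a graph with $n=m+u$ nodes, where $m,u\ge1$. It has adjacency matrix $A$, features $x_i\in\mathbb R^d$ and labels $y_i$. The training set $T$ is a uniformly random $m$-subset of $[n]$, and is the only source of randomness. The nonempty model class $\mathcal F$ is fixed before $T$ is drawn.

Let $\mathcal B=[-\theta,\theta]^d$. For $\xi\in\mathcal B$, write $f_i(\xi)$ for the output of $f$ at node $i$ on the features $x_1+\xi,\dots,x_n+\xi$. For nonempty $E\subseteq\mathcal B$ and for $a\in\mathbb R^n$, define

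$$
a(f,E)=\Big(\sup_{\xi\in E}\ell(f_i(\xi),y_i)\Big)_{i\in[n]},
\qquad
Z(a)=\frac1u\sum_{i\notin T}a_i-\frac1m\sum_{i\in T}a_i .
$$

The adversarial generalization gap is $Gen(f)=|Z(a(f,\mathcal B))|$. The map $Z$ is linear, and $|Z(a)|\le2\|a\|_\infty$.

**Definition 3.1.** Let $\mathcal N_E(\epsilon)$ be the least size of a set $\mathcal C\subseteq\mathcal F$ such that every $f\in\mathcal F$ has some $f'\in\mathcal C$ with

$$
\|f_i(\xi)-f'_i(\xi)\|_\infty\le\epsilon\qquad\text{for all } i\in[n],\ \xi\in E .
$$

For $q>0$, $\delta\in(0,1)$ and any constant $c_0\ge4.5$, put

$$
Q_1=\frac1m+\frac1u,\qquad Q_2=\frac{n}{(n-\frac12)\big(1-\frac1{2\max(m,u)}\big)},
$$

$$
Q_{m,u}=qc_0Q_1\sqrt{\min(m,u)}+2q\sqrt{\frac{Q_1Q_2}{2}\ln\frac1\delta}.
$$

Cao et al. require $c_0>5.05$. We write $\ln_+x=\ln\max(1,x)$. An integral whose lower limit exceeds its upper limit is taken to be zero.

## 4. Main Results

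We first state the general bound and then turn to graph convolutional networks (GCNs). The proofs are in Appendix A.

### 4.1. Generalization Analysis of the Adversarial Risk

The constants $K_f$ and $C_\ell$ below are positive.

**Assumption 4.1.** For all $f\in\mathcal F$, $i\in[n]$ and $\xi,\xi'\in\mathcal B$, we have $\|f_i(\xi)-f_i(\xi')\|_\infty\le K_f\|\xi-\xi'\|_\infty$.

**Assumption 4.2.** For all $i$ and all outputs $z,z'$ at node $i$, we have $|\ell(z,y_i)-\ell(z',y_i)|\le C_\ell\|z-z'\|_\infty$.

**Assumption 4.3.** All the losses $\ell(f_i(\xi),y_i)$ lie in $[-q,q]$.

Theorem 4.8 of Cao et al. asserts that, for any $f\in\mathcal F$, with probability at least $1-\delta$,

$$
Gen(f)\le Q_{m,u}+\inf_{\mu>0}\left(\frac{4\mu}{\sqrt n}+\frac{24C_\ell}{n}\int_{\mu/(2C_\ell)}^{q\sqrt n/C_\ell}\sqrt{H(\epsilon)}\,d\epsilon\right),\tag{1}
$$

where

$$
H(\epsilon)=d\ln_+\frac{3\theta K_f}{\epsilon}+\sup_{\xi\in\mathcal B}\ln\mathcal N_{\{\xi\}}(\epsilon).
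$$

Their integrand uses an unspecified fixed perturbation and has no positive part. This choice affects neither our proof of (1), which works for any nonnegative integrand, nor our counterexample, since $H$ dominates their entropy.

*Remark* 4.4. We have corrected two slips. First, their $Q_2$ has $10$ where ours has $1$, the value in the result of El-Yaniv and Pechyony that they quote. Second, their statement bounds the model outputs by $q$, whereas their proof uses this bound for the losses. Appendix A.2 shows that (1) fails if either slip is kept.

The proof rests on a tail bound for one vector and its extension to a set of vectors. Let

$$
V=\min\{Q_1Q_2,\ Q_1^2\min(m,u)\}.
$$

**Lemma 4.5.** *For every $a\in\mathbb R^n$ and $t>0$,*

$$
\Pr\big(|Z(a)|>\|a\|_\infty\sqrt{2Vt}\big)\le2e^{-t}.
$$

**Lemma 4.6.** *Fix a nonempty set $\mathcal G\subseteq[-q,q]^n$. Let $N(\epsilon)$ be the least number of closed $\ell_\infty$ balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal G$. With probability at least $1-\delta$,*

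$$
\sup_{a\in\mathcal G}|Z(a)|\le Q_{m,u}+\inf_{\alpha>0}\left(4\alpha+4\sqrt{2V}\int_\alpha^q\sqrt{\ln N(\epsilon)}\,d\epsilon\right).
$$

*Remark* 4.7. Neither lemma involves the graph. Message passing determines the entries of the loss vector, but those entries are fixed before the split. Interaction between nodes therefore needs no separate probabilistic treatment.

Define the *joint covering number*

$$
\mathcal N_*(\epsilon)=\min\{\mathcal N_E(\epsilon):E\subseteq\mathcal B\text{ is an }(\epsilon/K_f)\text{-cover of }\mathcal B\text{ in }\ell_\infty\}.
$$

It is nonincreasing in $\epsilon$. We allow $E=\mathcal B$, so $\mathcal N_*\le\mathcal N_{\mathcal B}$. It is also at most the covering number of $\mathcal F$ on the extended dataset $\widehat S$ of Cao et al. For a nonincreasing function $h\ge0$, put

$$
\Phi(h)=\inf_{\alpha>0}\left(4\alpha+8C_\ell\sqrt{2Q_1Q_2}\int_{\alpha/(2C_\ell)}^{q/(2C_\ell)}\sqrt{h(\epsilon)}\,d\epsilon\right).
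$$

**Theorem 4.8.** *Let Assumptions 4.1–4.3 hold.*

*(a) For any $f\in\mathcal F$, with probability at least $1-\delta$, we have $Gen(f)\le Q_{m,u}$. In particular, (1) holds.*

*(b) With probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}Gen(f)\le Q_{m,u}+\Phi(\ln\mathcal N_*).
$$

*(c) With probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}\ \sup_{\xi\in\mathcal B}|Z(a(f,\{\xi\}))|\le Q_{m,u}+\Phi(H).
$$

*Remark* 4.9. Since $Q_2\le8/3$, the coefficient of the integral has the announced order $\max\{m^{-1/2},u^{-1/2}\}$. For $m=u\ge7$ we have $Q_1=4/n$ and $Q_2\le9/8$. Substituting $\alpha=\mu/\sqrt n$ then gives

$$
\Phi(h)\le\inf_{\mu>0}\left(\frac{4\mu}{\sqrt n}+\frac{24C_\ell}{n}\int_{\mu/(2C_\ell)}^{q\sqrt n/C_\ell}\sqrt{h(\epsilon/\sqrt n)}\,d\epsilon\right).
$$

Thus, for balanced splits, the constants of (1) are recovered once the covering radius is rescaled. Part (c) also bounds the gap when the supremum over $\xi$ is taken outside the training and test averages, because $|\sup\varphi-\sup\psi|\le\sup|\varphi-\psi|$.

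### 4.2. Adversarial Generalization Gap for GCNs

An $L$-layer GCN with filter $g(A)$ computes $Y^t=\sigma_t(g(A)Y^{t-1}W_t)$ for $t\in[L]$. The rows of $Y^0$ are the vectors $x_i+\xi$, and $f_i(\xi)$ is row $i$ of $Y^L$.

**A counterexample.** Theorem 4.8(b) differs from (1) in the normalization of the integral and in its use of joint covers. Neither change suffices alone.

**Proposition 4.10.** *For $n=4,16,64,\dots$ and $m=\sqrt n$, there is a class of two-layer ReLU GCNs satisfying Assumptions 4.1–4.3 with $q=C_\ell=\theta=1$ and having the following properties. Its outputs lie in $[0,1]$. For every split, some model has adversarial training risk $0$ and adversarial test risk $1$. Nevertheless, for fixed $\delta$ and $c_0$, as $n\to\infty$,*

$$
Q_{m,u}\to0,\qquad
\sqrt{Q_1}\int_0^\infty\sqrt{H}\,d\epsilon\to0,\qquad
\frac1{\sqrt n}\int_0^\infty\sqrt{H+\ln\mathcal N_{\mathcal B}}\,d\epsilon\to0 .
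$$

*In particular, for large $n$ the uniform version of (1) fails with probability one.*

*Remark* 4.11. The second limit shows that covers at a fixed perturbation are insufficient even with the correct normalization. The faulty step is Lemma 4.6 of Cao et al. Multiplying by the size of the net counts a union of covers, as in part (c), whereas the adversarial loss needs one approximant that works at all net points. The third limit shows that joint covers do not rescue the coefficient $1/n$, or even $1/\sqrt n$. That coefficient comes from Bartlett, Foster and Telgarsky (2017), whose inequality concerns ordinary Rademacher averages and unnormalized Euclidean covers.

**A uniform bound.** Joint covers are easy to obtain from the weights. Suppose that $\|x_i\|_\infty\le b$, and that each $\sigma_t$ acts on rows, fixes $0$, and is $\rho_t$-Lipschitz in $\ell_\infty$. Let $g$ be the largest absolute row sum of $g(A)$, and let $\|W\|=\sup_{\|x\|_\infty\le1}\|xW\|_\infty$. Take $\mathcal F$ to be all GCNs of fixed widths with $\|W_t\|\le w_t$, where $w_t>0$. Let $P$ be the number of weights, and put

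$$
\Gamma=(b+\theta)g^L\prod_{t=1}^L\rho_tw_t.
$$

**Proposition 4.12.** *Under Assumptions 4.2 and 4.3, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}Gen(f)\le Q_{m,u}+8C_\ell\,\Gamma\sqrt{2Q_1Q_2\,P\ln(3eL)}.
$$

*Remark* 4.13. The corrected bound retains the dependence on the filter norm and on the product of weight norms that Cao et al. emphasize. It has no separate term for covering the perturbation set.

## 5. Conclusion

The bound of Cao et al. for a fixed model follows from one martingale estimate. Its uniform version requires joint covers and a different normalization, and then follows from the same estimate by clipping and a union bound. The clipping step uses the supremum norm, so our argument does not give bounds in terms of the smaller $\ell_2$ covering numbers. We have not reexamined the separate estimates of Cao et al. for APPNP and GCNII.

## A. Proof of Main Results

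### A.1. The General Bound

This subsection contains the entire proof of Theorem 4.8.

*Proof of Lemma 4.5.* Exchanging the training and test sets only changes the sign of $Z$, so assume $m\le u$. We may also assume $\|a\|_\infty=1$.

Draw the elements $I_1,\dots,I_m$ of $T$ one at a time. Let $M_k$ be the mean of $a$ over the $n-k$ indices left after $k$ draws. Then

$$
Z(a)=\frac nm(M_m-M_0),\qquad M_k-M_{k-1}=\frac{M_{k-1}-a_{I_k}}{n-k}.
$$

Given the earlier draws, this increment has mean zero and lies in an interval of length $2/(n-k)$. Applying Hoeffding's lemma (Lemma B.1) conditionally at each draw gives

$$
\mathbb E\,e^{\lambda Z(a)}\le e^{\lambda^2\tau/2}\quad(\lambda\in\mathbb R),\qquad\text{where }\ \tau=\frac{n^2}{m^2}\sum_{j=u}^{n-1}\frac1{j^2}.
$$

Since $j\ge u$, we have $\tau\le n^2/(mu^2)=Q_1^2m$. Since $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$, we also have

$$
\tau\le\frac{n^2}{m(u-\frac12)(n-\frac12)}=Q_1Q_2.
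$$

Hence $\tau\le V$. Markov's inequality with $\lambda=\pm\sqrt{2t/V}$ bounds each tail by $e^{-t}$. $\square$

*Proof of Lemma 4.6.* The expression under the infimum is deterministic, so by continuity of probability it suffices to treat one fixed $\alpha$. As $|Z(a)|\le2q$ on $\mathcal G$, we may assume $2\alpha<q$.

Let $J\ge1$ be the largest integer with $2^J\alpha<q$. Set

$$
\epsilon_0=q,\qquad\epsilon_k=2^{J+1-k}\alpha\quad(1\le k\le J+1).
$$

For $k\in[J]$, put $r_k=\epsilon_{k-1}-\epsilon_k>0$, and fix a cover of $\mathcal G$ of radius $\epsilon_k$ with $N_k=N(\epsilon_k)$ centers.

**Clipping.** For each $a\in\mathcal G$ and $k\in[J]$, choose a center $c_k$ of the $k$th cover within $\epsilon_k$ of $a$. Start from $p_0=0$. Let $v_k$ be $c_k-p_{k-1}$ with every coordinate clipped to $[-r_k,r_k]$, and let $p_k=p_{k-1}+v_k$. We claim that

$$
\|a-p_k\|_\infty\le\epsilon_k\qquad(0\le k\le J).\tag{2}
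$$

This holds for $k=0$. For the inductive step, consider one coordinate and omit its index. If it is not clipped, then $p_k=c_k$ and (2) holds. If it is clipped from above, then $p_k=p_{k-1}+r_k\le c_k$, so

$$
p_k-\epsilon_k\le c_k-\epsilon_k\le a\le p_{k-1}+\epsilon_{k-1}=p_k+\epsilon_k.
$$

Clipping from below is symmetric. This proves (2).

**Union bound.** The link $v_k$ is determined by $c_1,\dots,c_k$. As $a$ varies, it therefore ranges over a fixed set of at most $N_1\cdots N_k$ vectors, each of norm at most $r_k$. Apply Lemma 4.5 to each of them with

$$
t_k=\ln\frac1\delta+\sum_{j=1}^k\ln(3N_j).
$$

The total failure probability is at most $\sum_{k\ge1}2\delta\,3^{-k}=\delta$. Outside the failure event, write $a=(a-p_J)+\sum_kv_k$ and use (2) with $\epsilon_J=2\alpha$. For all $a\in\mathcal G$ we get

$$
|Z(a)|\le4\alpha+\sqrt{2V}\sum_{k=1}^Jr_k\sqrt{t_k}.\tag{3}
$$

**Summation.** The lengths telescope: $\sum_{k=j}^Jr_k\le\epsilon_{j-1}$. By subadditivity of the square root,

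$$
\begin{aligned}
\sum_{k=1}^Jr_k\sqrt{t_k}
&\le q\sqrt{\ln\tfrac1\delta}+\sum_{j=1}^J\epsilon_{j-1}\big(\sqrt{\ln3}+\sqrt{\ln N_j}\big)\\
&\le q\sqrt{\ln\tfrac1\delta}+3q\sqrt{\ln3}+4\int_\alpha^q\sqrt{\ln N(\epsilon)}\,d\epsilon .
\end{aligned}
$$

The second line uses $\sum_j\epsilon_{j-1}\le q+2\epsilon_1\le3q$, the inequality $\epsilon_{j-1}\le4(\epsilon_j-\epsilon_{j+1})$, and $N_j\le N(\epsilon)$ for $\epsilon\le\epsilon_j$.

Substitute this into (3). By the definition of $V$ and the inequality $3\sqrt{2\ln3}<4.5$, the first two terms contribute at most $Q_{m,u}$. $\square$

*Proof of Theorem 4.8.* (a) Apply Lemma 4.5 to $a(f,\mathcal B)$ with $t=\ln(2/\delta)$. With probability at least $1-\delta$,

$$
Gen(f)\le q\sqrt{2V\ln2}+q\sqrt{2V\ln(1/\delta)}\le Q_{m,u}.
$$

(b) Take $\mathcal G=\{a(f,\mathcal B):f\in\mathcal F\}$. Given $\epsilon$ with $\mathcal N_*(\epsilon)<\infty$, choose a set $E$ and a cover $\mathcal C\subseteq\mathcal F$ attaining $\mathcal N_*(\epsilon)$.

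Moving $\xi$ to a point of $E$ within distance $\epsilon/K_f$ changes each loss by at most $C_\ell\epsilon$. On $E$, replacing $f$ by its approximant $f'\in\mathcal C$ changes each loss by at most another $C_\ell\epsilon$. Taking suprema gives

$$
\|a(f,\mathcal B)-a(f',E)\|_\infty\le2C_\ell\epsilon .
$$

Thus $N(2C_\ell\epsilon)\le\mathcal N_*(\epsilon)$. Apply Lemma 4.6, rescale the integration variable by $2C_\ell$, and use $V\le Q_1Q_2$.

(c) Take $\mathcal G=\{a(f,\{\xi\}):f\in\mathcal F,\ \xi\in\mathcal B\}$. A grid gives an $(\epsilon/K_f)$-cover $E\subseteq\mathcal B$ with

$$
|E|\le\max(1,\lceil\theta K_f/\epsilon\rceil)^d\le\max(1,3\theta K_f/\epsilon)^d.
$$

For each $\xi'\in E$, choose a cover $\mathcal C_{\xi'}$ attaining $\mathcal N_{\{\xi'\}}(\epsilon)$. By the same two replacements, the vectors $a(f',\{\xi'\})$ with $\xi'\in E$ and $f'\in\mathcal C_{\xi'}$ cover $\mathcal G$ at radius $2C_\ell\epsilon$. Hence $\ln N(2C_\ell\epsilon)\le H(\epsilon)$, and we conclude as in (b). $\square$

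### A.2. Proofs for the Case Studies

*Proof of Proposition 4.10.* Write $n=2^k$ and $d=k+1$. Take a graph with no edges, so that the usual filters with self-loops equal the identity. List the points of $\{\pm1\}^k$ as $s_1,\dots,s_n$. Set $x_i=(s_i,2k)$, $y_i=0$ and $\ell(z,y)=|z-y|$. For each $U\subseteq[n]$ of size $u$, define

$$
f^U_i(\xi)=\sum_{j\in U}\mathrm{ReLU}\big(\langle(s_j,-1),\,x_i+\xi\rangle\big),\qquad\xi\in[-1,1]^d.
$$

This is a two-layer GCN without biases. For $j\ne i$, the inner product is at most $(k-2)-2k+(k+1)=-1$. Consequently,

$$
f_i^U(\xi)=\mathbf 1[i\in U]\,\phi_i(\xi),\qquad\phi_i(\xi)=\mathrm{ReLU}\big(\langle(s_i,-1),\xi\rangle-k\big).
$$

The function $\phi_i$ takes values in $[0,1]$, is $d$-Lipschitz, and equals $1$ at $\xi=(s_i,-1)$. The assumptions therefore hold with $K_f=d$, and $a(f^U,\mathcal B)$ is the indicator vector of $U$. The model with $U=[n]\setminus T$ has training risk $0$ and test risk $1$.

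The inner product in $\phi_i$ is a sum of $k+1$ terms, each at most $1$. If $\phi_i(\xi)>0$, all these terms are positive, so $s_i$ is the sign pattern of the first $k$ coordinates of $\xi$. For a fixed $\xi$, at most one node can therefore have a nonzero output. This gives $\mathcal N_{\{\xi\}}(\epsilon)\le2$.

Also $\mathcal N_{\mathcal B}(\epsilon)\le\binom nm\le n^m$, and all these covering numbers equal $1$ for $\epsilon\ge1$. Using $\int_0^1\sqrt{\ln(1/x)}\,dx\le1$, we obtain

$$
\int_0^\infty\sqrt H\,d\epsilon\le3d^{3/2}+1,\qquad\int_0^\infty\sqrt{\ln\mathcal N_{\mathcal B}}\,d\epsilon\le\sqrt{m\ln n}.
$$

The three limits follow from $d=1+\log_2n$, $m=\sqrt n$ and $Q_1\le2/\sqrt n$. Letting $\mu\downarrow0$ shows that the right side of (1) tends to zero, while $\sup_fGen(f)=1$ for every split. $\square$

*Proof of Proposition 4.12.* Write $|Y|$ for the largest absolute entry of $Y$. Then $|g(A)YW|\le g\,|Y|\,\|W\|$. Layer $t$ fixes zero and is $(\rho_tgw_t)$-Lipschitz in its input. So Assumption 4.1 holds, and all outputs have norm at most $\Gamma$. The case $\Gamma=0$ follows from Theorem 4.8(a), so assume $\Gamma>0$.

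By the same estimates, replacing $W_t$ alone by an admissible $W_t'$ changes any output by at most $\Gamma\|W_t-W'_t\|/w_t$, whatever $\xi$ is. Replacing the matrices one at a time changes it by at most

$$
L\Gamma\max_t\frac{\|W_t-W'_t\|}{w_t}.
$$

The admissible weights form the unit ball of the norm $\max_t\|W_t\|/w_t$ on $\mathbb R^P$. Lemma B.2 gives $\mathcal N_*(\epsilon)\le(3L\Gamma/\epsilon)^P$ for $\epsilon<\Gamma$. For $\epsilon\ge\Gamma$, the zero network alone is a cover. By the Cauchy–Schwarz inequality,

$$
\int_0^\infty\sqrt{\ln\mathcal N_*}\,d\epsilon\le\Big(\Gamma P\int_0^\Gamma\ln\frac{3L\Gamma}{\epsilon}\,d\epsilon\Big)^{1/2}=\Gamma\sqrt{P\ln(3eL)}.
$$

Let $\alpha\downarrow0$ in Theorem 4.8(b). $\square$

*Proof of the claim in Remark 4.4.* Take $m=u$, $\theta=0$ and the single model $f\equiv0$. The infimum in (1) is then zero. Give half the nodes label $1$ and half label $-1$, and let $\ell(z,y)=\kappa y$ with $\kappa>0$.

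Put $\delta=2^{-n}$. The gap equals $2\kappa$ with probability $2/\binom nm>\delta$, while

$$
Q_{m,u}\to2q\sqrt{2\ln2}<4q\qquad(n\to\infty).
$$

Taking $\kappa=2q$ shows that a bound on the outputs cannot replace Assumption 4.3. With $10$ in place of $1$ in $Q_2$, the limit becomes $2q\sqrt{(\ln2)/5}<2q$. Taking $\kappa=q$ then refutes (1) even under Assumption 4.3. $\square$

## B. Additional Lemmas

**Lemma B.1** (Hoeffding, 1963). *If a random variable $X$ has mean zero and lies in an interval of length $c$, then $\mathbb E\,e^{\lambda X}\le e^{\lambda^2c^2/8}$ for every real $\lambda$.*

The following standard estimate is used only for Proposition 4.12.

**Lemma B.2.** *For $0<\eta\le1$, the unit ball of any norm on $\mathbb R^P$ contains an $\eta$-cover of itself with at most $(3/\eta)^P$ points.*

*Proof.* A maximal subset with pairwise distances greater than $\eta$ is an $\eta$-cover. The balls of radius $\eta/2$ about its points are disjoint and lie in the ball of radius $3/2$. Comparing volumes gives the bound. $\square$
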